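# Certifying Shuffled Gaussian Training by Exchanging Two Slots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Training on shuffled fixed-size batches is hard to account for, because the common items help reveal where the differing item sits. A recent manuscript brackets the worst-case epsilon of the adaptive Gaussian transcript under zero-out adjacency and fresh reshuffling. For 1000 batches, five epochs and $\delta=10^{-8}$, it obtains $(6.423,7.97]$ at noise multiplier 1 and $(0.338,0.71]$ at noise multiplier 2. Its proof combines a clone reduction with a chain of certified numerical programs. We give a simpler proof of the same theorem. Exchanging the differing item with one common item bounds each epoch's likelihood ratio by the conditional mean of a normalized sum of lognormal variables. Both upper endpoints then follow from closed-form moment estimates. The lower endpoints come from two explicit tests, the larger of which needs a forty-row table printed here.

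## I. INTRODUCTION

When a shuffled dataset is cut into equal batches, every item takes a slot that another item could have filled. Two orderings that differ by one exchange therefore give transcript densities that differ in only two factors. This stays true when the queries are adaptive and the items all differ. We base the privacy analysis on that fact.

The main theorem of [1] has a structural part and a numerical part. The structural part turns finitely many privacy inequalities into a rational pair that composes across epochs. The numerical part places the worst-case epsilon, for zero-out adjacency, 1000 batches, five freshly shuffled epochs and $\delta=10^{-8}$, in

$$(6.423,\,7.97]\quad(\sigma=1),\qquad (0.338,\,0.71]\quad(\sigma=2).$$

Most of the work in [1] goes into the upper endpoints. That proof modifies the common kernels to create null clones, pays for the change in total variation, and simulates the result from a scalar experiment. It then computes up to 160 successive convolutions, selects a clone probability at each of 556 thresholds, and composes the resulting envelope numerically.

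We replace these steps by one exchange inequality and two moment estimates. The upper bounds use no modified mechanism, no discretization and no numerical convolution.

Section III gives the model and the theorem. Section IV proves the exchange inequality, Section V treats composition, and Section VI proves the four endpoints.

## II. RELATED WORK AND CONTRIBUTION

Theorem 1 is due to [1], whose proof is the only earlier one we know. We keep its idea of revealing all but one item per batch. We also keep its envelope construction, which belongs to the standard theory of tradeoff functions and dominating pairs [4], [5]. Both are proved again below. The benchmark pair and its attainment over several epochs are due to Chua et al. [2], [3].

The privacy blanket of Balle et al. [6] and the clones of Feldman, McMillan, and Talwar [7] hide an item inside a mixture component shared by the other items. Takagi and Liew [8] develop the blanket analysis for Gaussian and other randomizers. Our argument extracts no shared component.

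Erlingsson et al. [9] already analyze shuffling through a random swap, for pure locally private randomizers. We instead weight each exchange by a likelihood ratio and count it twice, as in combinatorial switching arguments. The resulting sum resembles the likelihood sum for random allocation studied by Feldman and Shenfeld [10], with a random denominator.

Moment composition is Rényi accounting [11]. We use the conversion constant of [12], and we discard a small mass first, as in approximate concentrated privacy [13]. The gamma comparison in Lemma 3 also follows from Thorin's representation of the lognormal law [14]; we prove it directly.

The lower bounds of [1]–[3] use the coordinate maximum, which [1] bins at 1201 thresholds. Our tests also use the other coordinates, and the extra information permits a much coarser calculation. The contribution of this paper is Lemma 2, its two evaluations, and these tests.

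## III. MODEL AND MAIN GUARANTEE

There are $bT$ items and $E$ epochs. Each epoch cuts a fresh uniform permutation into $T$ batches of size $b$. Before round $t$ the analyst measurably chooses, from the earlier releases, a query $\psi_t$ with values in the unit ball of $\mathbb R^d$ and $\psi_t(\bot)=0$. The release is the sum of $\psi_t$ over the batch plus independent $N(0,\sigma^2I_d)$ noise. We condition on any analyst randomness.

A neighboring dataset has $\bot$ in place of one item $x$. The remaining items are called *common*. We write $P$ for the law with $x$ and $Q$ for the law with $\bot$. A *conditional epoch pair* consists of the two laws of one epoch given the same earlier history. Put

$$H_\varepsilon(P,Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\}.$$

We say that $(R,S)$ *dominates* $(P,Q)$ if $H_\varepsilon(R,S)\ge H_\varepsilon(P,Q)$ for all real $\varepsilon$. The *tradeoff* of $(R,S)$ at $a$ is the least value of $1-\mathbb E_R\varphi$ over tests $0\le\varphi\le1$ with $\mathbb E_S\varphi\le a$.

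Let $\varepsilon^*_{E,T,\sigma}(\delta)$ be the least $\varepsilon$ at which both ordered divergences of the whole transcript are at most $\delta$, for all analysts, dimensions, batch sizes and neighbors. Let $\varepsilon_{\mathrm{pair},E}(\delta)$ be the corresponding value for the $E$-fold product of

$$P_S=\frac1T\sum_{j=1}^TN(2e_j,\sigma^2I_T),\qquad Q_S=\frac1T\sum_{j=1}^TN(e_j,\sigma^2I_T).\tag{1}$$

**Theorem 1** ([1, Theorem 1]).

(a) Suppose every conditional epoch pair satisfies finitely many inequalities

$$H_{\log k_j}(P,Q)\le d_j^+,\qquad H_{\log k_j}(Q,P)\le d_j^-,$$

with rational $k_j\ge1$ and rational $d_j^\pm\in[0,1]$. For $a\in[0,1]$ let

$$f(a)=\max\Big\{0,\ \max_j(1-d_j^+-k_ja),\ \max_j\frac{1-d_j^--a}{k_j}\Big\}.$$

Then some finite rational pair $(R,S)$ has tradeoff $f$ and dominates every conditional epoch pair, and $(R^{\otimes E},S^{\otimes E})$ dominates the $E$-epoch transcript.

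(b) For $T=1000$ and $\delta=10^{-8}$,

$$6.423<\varepsilon_{\mathrm{pair},5}(\delta)\le\varepsilon^*_{5,1000,1}(\delta)\le7.97\qquad(\sigma=1),$$

$$0.338<\varepsilon_{\mathrm{pair},5}(\delta)\le\varepsilon^*_{5,1000,2}(\delta)\le0.71\qquad(\sigma=2).$$

In [1], the upper bounds in (b) are obtained by applying (a) to computed inputs. Our proof of (b) uses neither (a) nor those inputs.

We use two elementary tools throughout. First, for $w\ge0$ and $p>0$, maximizing $(w-1)/w^{p+1}$ gives

$$(w-1)_+\le\kappa_pw^{p+1},\qquad \kappa_p=\frac{p^p}{(p+1)^{p+1}}\le\frac1{ep}.\tag{2}$$

Second, call $W=e^{\tau Z-\tau^2/2}$, with $Z$ standard normal, *lognormal of scale $\tau$*. Writing $\bar\Phi$ for the normal upper tail, we have

$$\mathbb EW^r=e^{r(r-1)\tau^2/2},\qquad \mathbb E[W^r;W>c]=\mathbb EW^r\cdot\bar\Phi\Big(\frac{\log c}{\tau}+\frac\tau2-r\tau\Big).\tag{3}$$

The mean of a convex function of $W$ is nondecreasing in $\tau$, since raising the scale multiplies $W$ by an independent factor of mean one.

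## IV. EXCHANGING TWO SLOTS

An ordering in which one common item has been erased has two null slots, and its density does not record which of them was erased. This symmetry is the whole reduction. Fix an incoming history and let $T\ge3$.

### A. One hidden column

Write the epoch's permutation as a $T\times b$ array whose rows are the batches. Reveal which column holds the differing index, and reveal all the other columns. This information has the same law under both hypotheses, and appending it to the transcript cannot decrease either divergence. We condition on it as part of the history.

The hidden column is a uniform ordering $\pi$ of $T$ indices. Let $J$ be the round of the differing index. For a transcript $y$ of the epoch, let $g_t(z)$ be the density of $y_t$ given $y_{<t}$ when the hidden slot holds $z$. For $t\ne J$, write $\pi_t$ for the common item in that slot. Define

$$X_t=\frac{g_t(x)}{g_t(\bot)}\quad\text{for all }t,\qquad B_t=\frac{g_t(\bot)}{g_t(\pi_t)},\quad C_t=B_tX_t\quad\text{for }t\ne J.$$

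The ratio $X_t$ depends on $y$ alone. Put $B_{-j}=\sum_{t\ne j,J}B_t$, and define $C_{-j}$ likewise.

Given $\pi$ and $y_{<t}$, the vectors $u=\psi_t(\pi_t)/\sigma$ and $w=\psi_t(x)/\sigma$ are fixed. Under either hypothesis, for $t\ne J$ and a fresh standard normal vector $Z$,

$$B_t=e^{-\langle u,Z\rangle-|u|^2/2},\qquad C_t=e^{\langle w-u,Z\rangle-|w-u|^2/2}.\tag{4}$$

Thus $B_t$ and $C_t$ are conditionally lognormal with scales at most $1/\sigma$ and $2/\sigma$. Under $Q$, the variable $X_J$ is conditionally lognormal with scale at most $1/\sigma$.

### B. The exchange inequality

**Lemma 2** (Exchange). Split $X_t=X_t'+X_t''$ into nonnegative functions of $y$. Then, with $Y$ the epoch's transcript,

$$\frac{dP}{dQ}\le\mathbb E_Q\Big[X_J''+\sum_{j\ne J}\frac{B_jX_j'}{B_{-j}}\ \Big|\ Y\Big].\tag{5}$$

Moreover,

$$\frac{dP}{dQ}\le\mathbb E_Q\Big[\sum_{j\ne J}\frac{C_j}{B_{-j}}\ \Big|\ Y\Big],\qquad \frac{dQ}{dP}\le\mathbb E_P\Big[\sum_{j\ne J}\frac{B_j}{C_{-j}}\ \Big|\ Y\Big].\tag{6}$$

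*Proof.* Fix $y$. Given $\pi$, the null density is $q_\pi=g_J(\bot)\prod_{t\ne J}g_t(\pi_t)$ and the real density is $q_\pi X_J$. Since $\sum_{j\ne J}B_j/B_{-j}\ge1$,

$$\sum_\pi q_\pi X_J'\ \le\ \sum_\pi\sum_{j\ne J}\frac{q_\pi B_j}{B_{-j}}X_J'\ =\ \sum_\pi\sum_{j\ne J}\frac{q_\pi B_j}{B_{-j}}X_j'.$$

For the equality, exchange the entries of $\pi$ in rounds $j$ and $J$, and let the old $J$ be the new $j$. This is an involution on pairs $(\pi,j)$. It preserves $q_\pi B_j$, which is the density with $\bot$ in both rounds. It also preserves $B_{-j}$, which involves neither slot.

Adding $\sum_\pi q_\pi X_J''$ and dividing by $\sum_\pi q_\pi$ proves (5). The choice $X''=0$ gives the first inequality in (6). The argument used no property of $\bot$, so interchanging $x$ and $\bot$ gives the second. ∎

### C. Removing the denominators

The variables of different rounds are dependent. Successive conditioning still separates a numerator from a denominator built on other rounds.

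**Lemma 3** (Gamma comparison). Let $I$ and $I'$ be disjoint sets of rounds with $|I'|=n$, and let $v>0$. For $t\in I$, let $F_t\ge0$ be adapted, with conditional mean at most a constant $f_t$. For $t\in I'$, let $V_t$ be adapted and conditionally lognormal, with scale $\tau_t$ satisfying $e^{\tau_t^2}\le1+v$. Let $G$ be a gamma variable of shape $n/v$ and scale $v$. Then, for $r\ge0$,

$$\mathbb E\Big[\prod_{t\in I}F_t\,\Big(\sum_{t\in I'}V_t\Big)^{-r}\Big]\le\mathbb EG^{-r}\prod_{t\in I}f_t.$$

For integers $r<n/v$, we have $\mathbb EG^{-r}=\prod_{i=1}^r(n-iv)^{-1}$.

*Proof.* Let $W$ be lognormal with $\omega=e^{\tau^2}\le1+v$, and put $\ell(s)=\mathbb Ee^{-sW}$. A Gaussian shift and Jensen's inequality give

$$-\ell'(s)=\ell(\omega s)\ge\ell(s)^\omega\ge\ell(s)^{1+v}.$$

Hence $(\ell^{-v})'\ge v$, so $\ell(s)\le(1+vs)^{-1/v}$. Conditioning from the last round to the first yields

$$\mathbb E\Big[\prod F_t\,e^{-s\sum V_t}\Big]\le(1+vs)^{-n/v}\prod f_t=\mathbb Ee^{-sG}\prod f_t.$$

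For $r=0$, take $s=0$. Otherwise integrate against $s^{r-1}ds/\Gamma(r)$. The last formula is the usual gamma moment. ∎

## V. BOUNDS THAT COMPOSE

Both parts of the theorem pass from one epoch to many by conditioning on the history. Part (a) carries a testing curve through this step, while part (b) needs only two numbers.

### A. The rational pair

*Proof of Theorem 1(a).* The function $f$ is convex, nonincreasing and piecewise linear, with $f(0)\le1$ and $f(1)=0$. Its breakpoints $0=a_0<\dots<a_m=1$ and its values there are rational. Set

$$(R_0,S_0)=(1-f(0),\,0),\qquad (R_i,S_i)=(f(a_{i-1})-f(a_i),\ a_i-a_{i-1})\quad(1\le i\le m).$$

These are rational probability vectors with nonincreasing ratios $R_i/S_i$. By the Neyman–Pearson lemma, the best power at level $a$ is $1-f(a)$.

Now take a conditional epoch pair and an event $A$ with $Q(A)=a$. The assumed inequalities, applied to $A$ and to its complement, give $P(A)\le1-f(a)$. Some test for $(R,S)$ therefore has the same level and at least the same power. Hence, for all $s,t\ge0$,

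$$\int(s\,dP-t\,dQ)_+\le\sum_i(sR_i-tS_i)_+.\tag{7}$$

This proves domination of each epoch.

Finally, replace the epochs by independent draws from $(R,S)$, starting with the last. When the earlier history and the later replacement draws are fixed, the current epoch's contribution to $H_\varepsilon$ has the form of the left side of (7). No replacement decreases $H_\varepsilon$, so the product dominates the transcript. ∎

### B. Truncated moments

**Lemma 4** (Moment composition). Let $\lambda>0$ and $0\le\eta\le1$. Suppose that at every history $dP/dQ\le\mathbb E_Q[\Lambda\mid Y]$, and that some $\Lambda^\circ$ with $0\le\Lambda^\circ\le\Lambda$ satisfies

$$\mathbb E_Q(\Lambda-\Lambda^\circ)\le\eta,\qquad \mathbb E_Q(\Lambda^\circ)^{1+\lambda}\le M.$$

Then the $E$-epoch transcript has $H_\varepsilon(P,Q)\le E\eta+\kappa_\lambda M^Ee^{-\lambda\varepsilon}$. The same holds with $P$ and $Q$ interchanged.

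*Proof.* Let $L_i$ be the likelihood ratio of epoch $i$, and put $L_i^\circ=\min\{L_i,\mathbb E_Q[\Lambda^\circ\mid Y]\}$. Given the history, $L_i^\circ$ has mean at least $1-\eta$. By Jensen's inequality its moment of order $1+\lambda$ is at most $M$. Thus

$$H_\varepsilon\le\mathbb E_Q\Big(\prod L_i-\prod L_i^\circ\Big)+\mathbb E_Q\Big(\prod L_i^\circ-e^\varepsilon\Big)_+.$$

The first term is at most $1-(1-\eta)^E\le E\eta$. By (2), the second is at most $\kappa_\lambda M^Ee^{-\lambda\varepsilon}$. ∎

## VI. THE FOUR ENDPOINTS

From now on $T=1000$ and $E=5$. In the first two subsections, expectations are conditional on $\pi$ and the bounds are uniform in $\pi$.

### A. The upper endpoint at $\sigma=1$

Here one moment of order $11/3$ suffices. In the forward direction use (5) with $X'=\min\{X,\tfrac52X^{3/4}\}$, and write its sum as $\Lambda=\sum_j\xi_j$, where $\xi_J=X_J''$.

Consider a monomial in at most four of the $\xi_j$, of total degree at most 4. All its denominators contain a common set of 995 rounds that do not index the monomial. In Lemma 3 take $n=995$ and $v=e-1$. For $r\le4$ we have $\mathbb EG^{-r}\le(\mathbb EG^{-4})^{r/4}\le990^{-r}$. We may therefore replace every denominator by 990 and multiply the conditional moment bounds of the factors. Let $a_r$ be at least the sum over $j$ of these bounds at exponent $r$.

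For $s,t\ge0$ and $2\le p\le3$,

$$(s+t)^p\le s^p+ps^{p-1}t+pst^{p-1}+t^p.$$

This follows by integrating $(s+t)^{p-2}\le s^{p-2}+t^{p-2}$ once in each variable. Apply it to $\Lambda^{11/3}=\sum_j\xi_j\Lambda^{8/3}$ with $t=\xi_j$ and $s=\sum_{i\ne j}\xi_i$. Then use $s^{8/3}\le(s^2+2s^3)/3$ and $s^{5/3}\le(s+2s^2)/3$, and expand the integer powers. Every resulting monomial is of the kind above, so

$$\mathbb E\Lambda^{11/3}\le\tfrac13a_1(u_2+2u_3)+\tfrac89a_2(a_1+2u_2)+\tfrac83a_1a_{8/3}+a_{11/3},\tag{8}$$

where $u_2=a_1^2+a_2$ and $u_3=a_1^3+3a_1a_2+a_3$.

It remains to bound the $a_r$. For $r,s\ge1$ and $t\ne J$, (4) shows that $B_t^rX_t^s$ has conditional mean

$$\exp\Big(\tfrac12\big[r(r-1)|u|^2+s(s-1)|w|^2-2s(r-1)\langle u,w\rangle\big]\Big).$$

This is at most $m(r,s)=\exp\big(\tfrac12[r(r-1)+s(s-1)+2s(r-1)]\big)$. Also, (2) gives $X''\le\kappa_p(2/5)^pX^{1+p/4}$ for every $p>0$.

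For $r=1,2$, use $X'\le X$ and $p=4$. The common rounds and round $J$ then contribute at most

$$999\cdot990^{-r}m(r,r)\qquad\text{and}\qquad0.0021^re^{r(2r-1)}.$$

For $r=8/3,\,3,\,11/3$, use $X'\le\frac52X^{3/4}$ and $p=2$. The contributions are at most

$$999\,(2.5/990)^rm(r,3r/4)\qquad\text{and}\qquad(16/675)^re^{3r(3r-2)/8}.$$

Rounding upward gives the following values.

| $r$ | 1 | 2 | 8/3 | 3 | 11/3 |
|---|---|---|---|---|---|
| Common rounds | 1.0091 | 0.0557 | 0.0831 | 0.1187 | 0.6727 |
| Round $J$ | 0.0058 | 0.0018 | 0.0188 | 0.0351 | 0.2603 |
| $a_r$ | 1.015 | 0.058 | 0.102 | 0.154 | 0.934 |

The right side of (8) is at most $1.300+0.165+0.277+0.934<2.68$.

In the reverse direction use (6), with $\xi_j=B_j/C_{-j}$ and $\xi_J=0$. Now $v=e^4-1$, so the denominators may be replaced by 858. The moment sums are at most $999\cdot858^{-r}e^{r(r-1)/2}$. We can take $a_1=1.17$ and the other four $a_r$ equal to $0.004$, and (8) is below 2.

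Lemma 4 with $\eta=0$ and $\lambda=8/3$ bounds both divergences at $7.97$ by

$$\kappa_{8/3}\cdot2.68^5\cdot e^{-(8/3)7.97}<9.5\cdot10^{-9}.$$

### B. The upper endpoint at $\sigma=2$

At this noise level we use the cancellation between numerator and denominator. By (4), with $z=e^{-\langle u,w\rangle}$ and $|u|,|w|\le1/2$, the conditional second moment is

$$\mathbb E(C_t-B_t)^2=e^{|u|^2}\big[(e^{|w|^2}-1)z^2+(z-1)^2\big]<0.705,\tag{9}$$

since the expression is largest when all three exponentials equal $e^{1/4}$.

Write either sum in (6) as $\Lambda=\sum_{j\ne J}U_j/V_{-j}$, and put

$$\Lambda^\circ=\sum_{j\ne J}\frac{\min\{U_j,c\}}{\max\{V_{-j},N\}}.$$

We use the following parameters.

| Direction | $(U,V)$ | $v$ | $c$ | $N$ | $r$ | $h$ | $s$ | $\alpha=1+\lambda$ |
|---|---|---|---|---|---|---|---|---|
| Forward | $(C,B)$ | $e^{1/4}-1$ | 500 | 900 | 340 | 4 | 0.03 | 33 |
| Reverse | $(B,C)$ | $e-1$ | 20 | 750 | 140 | 20 | 0.05 | 41 |

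*The discarded mass.* By (2), the $j$th term of $\Lambda-\Lambda^\circ$ is at most

$$\frac{(U_j-c)_+}{V_{-j}}+\frac{\kappa_{r-1}U_j}{N}\Big(\frac N{V_{-j}}\Big)^r.$$

By (3), the conditional mean of $(U_j-c)_+$ is at most $\gamma$, where $\gamma=7.84\cdot10^{-10}$ forward and $\gamma=3.6\cdot10^{-10}$ in reverse. Apply Lemma 3 with $n=998$. Since $998-rv\ge N$, and $N/y\le e^{-(y-N)/998}$ for $N\le y\le998$,

$$\mathbb E(\Lambda-\Lambda^\circ)\le\frac{999\gamma}{998-v}+\frac{999}{e(r-1)N}\exp\Big(-\frac r{998}\Big[998-N-\frac{(r+1)v}2\Big]\Big).$$

We may take $\eta=8.5\cdot10^{-10}$ forward and $\eta=4.3\cdot10^{-10}$ in reverse.

*The retained moment.* Put $\Delta_t=\min\{U_t,c\}-\min\{V_t,h\}$ and $D=h+\sum_{t\ne J}\Delta_t$. Every $V_{-j}$ is at least $\sum_{t\ne J}\min\{V_t,h\}-h$, so $\Lambda^\circ\le1+D_+/N$. Maximizing $(1+y/N)^\alpha e^{-sy}$ over $y\ge0$ gives

$$(\Lambda^\circ)^\alpha\le1+Ke^{sD},\qquad K=\Big(\frac\alpha{sN}\Big)^\alpha e^{sN-\alpha}.\tag{10}$$

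We bound the conditional moments of each increment. First, $\mathbb E\Delta_t\le\mathbb E(V_t-h)_+\le\beta$, where (3) gives $\beta=0.00082$ forward and $\beta=0.0016$ in reverse.

Second, $|\Delta_t|\le|C_t-B_t|+(B_t-4)_+$ in both directions. Formula (3) gives $\mathbb E(B_t-4)_+^2<0.0012$, so (9) and the triangle inequality give $\mathbb E\Delta_t^2<0.77$.

For real $y$ we have $e^y\le1+y+y^2/2+\sum_{k\ge3}y_+^k/k!$. Successive conditioning therefore yields

$$\log\mathbb Ee^{sD}\le sh+999\,(s\beta+0.385s^2)+\rho,\tag{11}$$

where $\rho$ is any uniform bound on $999\sum_{k\ge3}s^k\,\mathbb E\min\{U_t,c\}^k/k!$.

In reverse, $sc=1$ and $\mathbb EB_t^3\le e^{3/4}$. The series is at most $999s^3e^{7/4}/6$, so we take $\rho=0.12$.

In the forward direction, (3) bounds the terms $3\le k\le7$ by a total of $0.118$. For the others we use the conditional tail bound

$$\Pr(C_t>y)\le Ay^{-7}\quad(y>0),\qquad A=e^{21}/17.5.$$

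For scale $\tau\le1/2$ this follows from Markov's inequality. For $1/2\le\tau\le1$, tilt the law by $C_t^7$. The tilted density of $\log C_t$ is at most $1/(\tau\sqrt{2\pi})$, so the probability is at most $e^{21\tau^2}y^{-7}/(7\tau\sqrt{2\pi})\le Ay^{-7}$.

Integrating the tail gives, for $k\ge8$,

$$\mathbb E\min\{C_t,c\}^k\le Ac^{k-7}\frac k{k-7}\le Ac^{k-7}\Big(1+\frac{63}{k+1}\Big).$$

Since $sc=15$, these terms total at most $999Ac^{-7}e^{15}(1+63/15)<0.164$. We take $\rho=0.282$.

Equations (10) and (11) and Lemma 4 now give the following upper bounds.

| Direction | $\log K$ | Right side of (11) | $M$ | $5\eta+M^5e^{-0.71\lambda}/(e\lambda)$ |
|---|---|---|---|---|
| Forward | 0.623 | 0.773 | 5.05 | $9.4\cdot10^{-9}$ |
| Reverse | 0.159 | 2.162 | 11.2 | $3\cdot10^{-9}$ |

Both divergences at $0.71$ are below $10^{-8}$.

### C. The lower endpoint at $\sigma=2$

Following [2], [3], use the fixed scalar query that is $+1$ on $x$ and $-1$ on every common item. Adding $b$ to each release turns the epochs into independent copies of (1). Hence $\varepsilon_{\mathrm{pair},5}\le\varepsilon^*_{5,1000,\sigma}$ for each $\sigma$. Since $H_\varepsilon$ is continuous and nonincreasing in $\varepsilon$, a strict lower bound needs only one event $\mathcal A$ with $P(\mathcal A)-e^\varepsilon Q(\mathcal A)>10^{-8}$.

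Let $z_1,\dots,z_{5000}$ be the translated releases divided by 2. Given the positions of the differing item, they are independent with unit variance. Five have mean $\theta$ and the rest have mean zero, where $\theta=1$ under $P$ and $\theta=1/2$ under $Q$. Put

$$\zeta_j=z_j+0.0016\sum_iz_i,\qquad \mathcal A=\{\max_j\zeta_j>6.6\}.$$

Each $\zeta_j$ has variance $1.016$, so the probabilities $\Pr(\zeta_j>6.6)$ sum to

$$F(\theta)=4995\,\bar\Phi\Big(\frac{6.6-0.008\theta}{\sqrt{1.016}}\Big)+5\,\bar\Phi\Big(\frac{6.6-1.008\theta}{\sqrt{1.016}}\Big).$$

Here $F(1)>2.259\cdot10^{-7}$ and $F(1/2)<1.535\cdot10^{-7}$.

If two of the events occur, then $\zeta_i+\zeta_j>13.2$. This sum has variance $2.064$. Under $P$ its mean is $0.016$, except for fewer than 25000 pairs whose mean is at most $2.016$. The pairwise intersections thus have total probability at most

$$1.25\cdot10^7\,\bar\Phi(9)+25000\,\bar\Phi(7.7)<2\cdot10^{-10}.$$

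Bonferroni's inequality for $P$ and the union bound for $Q$ give

$$P(\mathcal A)-e^{0.338}Q(\mathcal A)>(2.257-1.403\cdot1.535)\cdot10^{-7}>1.03\cdot10^{-8}.$$

### D. The lower endpoint at $\sigma=1$

This endpoint depends on moderately large releases in several epochs. We give each epoch an integer score and add the five scores.

Assign each translated release a weight according to the interval that contains it.

| Interval | Weight | Interval | Weight |
|---|---|---|---|
| $(-\infty,2.5]$ | 0 | $(3.5,3.7]$ | 8 |
| $(2.5,2.9]$ | 1 | $(3.7,3.9]$ | 12 |
| $(2.9,3.1]$ | 2 | $(3.9,4.1]$ | 18 |
| $(3.1,3.3]$ | 3 | $(4.1,\infty)$ | 26 |
| $(3.3,3.5]$ | 5 | | |

Let $\Omega$ be the total weight of an epoch. Let $\mathcal E_1,\mathcal E_2,\mathcal E_3$ be the events $\Omega\ge9$, $\Omega\ge17$ and $\Omega\ge26$. For $4\le j\le40$, let $\mathcal E_j$ be the event that the epoch's maximum exceeds the value $c_j$ in Table I. These forty events decrease with $j$. The *score* of the epoch is the number that occur.

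Put $\theta=2$ under $P_S$ and $\theta=1$ under $Q_S$, and let $\Phi=1-\bar\Phi$. For $j\ge4$,

$$\Pr(\mathcal E_j)=1-\Phi(c_j-\theta)\,\Phi(c_j)^{999}.$$

For $j\le3$, let $W_\theta(z)$ be the generating polynomial of the weight of one $N(\theta,1)$ variable. Then $\Omega$ has generating polynomial $W_\theta W_0^{999}$. If $W_0=\sum w_kz^k$, the coefficients $\gamma_n$ of $W_0^{999}$ satisfy

$$\gamma_0=w_0^{999},\qquad nw_0\gamma_n=\sum_{k=1}^n(1000k-n)w_k\gamma_{n-k}.$$

Only $n\le25$ is needed. These formulas give Table I.

**TABLE I.** Bounds $p_j\le P_S(\mathcal E_j)$ and $q_j\ge Q_S(\mathcal E_j)$ at $\sigma=1$. The suffix e-$n$ means $\times10^{-n}$.

| $j$ | $c_j$ | $p_j$ | $q_j$ | $j$ | $c_j$ | $p_j$ | $q_j$ |
|---|---|---|---|---|---|---|---|
| 1 | – | 0.6535 | 0.6007 | 21 | 6.2 | 1.362e-5 | 3.817e-7 |
| 2 | – | 0.2510 | 0.1984 | 22 | 6.3 | 8.688e-6 | 2.066e-7 |
| 3 | – | 0.0921 | 0.0613 | 23 | 6.4 | 5.490e-6 | 1.110e-7 |
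| 4 | 4.2 | 2.696e-2 | 1.393e-2 | 24 | 6.5 | 3.437e-6 | 5.911e-8 |
| 5 | 4.4 | 1.354e-2 | 5.728e-3 | 25 | 6.6 | 2.132e-6 | 3.126e-8 |
| 6 | 4.56 | 7.772e-3 | 2.737e-3 | 26 | 6.7 | 1.311e-6 | 1.641e-8 |
| 7 | 4.71 | 4.596e-3 | 1.341e-3 | 27 | 6.8 | 7.985e-7 | 8.542e-9 |
| 8 | 4.84 | 2.902e-3 | 7.099e-4 | 28 | 6.9 | 4.817e-7 | 4.416e-9 |
| 9 | 4.97 | 1.822e-3 | 3.704e-4 | 29 | 7.0 | 2.879e-7 | 2.266e-9 |
| 10 | 5.08 | 1.223e-3 | 2.111e-4 | 30 | 7.1 | 1.704e-7 | 1.154e-9 |
| 11 | 5.2 | 7.866e-4 | 1.129e-4 | 31 | 7.2 | 9.994e-8 | 5.831e-10 |
| 12 | 5.3 | 5.412e-4 | 6.639e-5 | 32 | 7.32 | 5.200e-8 | 2.547e-10 |
| 13 | 5.4 | 3.702e-4 | 3.870e-5 | 33 | 7.43 | 2.823e-8 | 1.181e-10 |
| 14 | 5.5 | 2.515e-4 | 2.237e-5 | 34 | 7.54 | 1.514e-8 | 5.424e-11 |
| 15 | 5.6 | 1.698e-4 | 1.282e-5 | 35 | 7.66 | 7.577e-9 | 2.298e-11 |
| 16 | 5.7 | 1.137e-4 | 7.286e-6 | 36 | 7.77 | 3.967e-9 | 1.036e-11 |
| 17 | 5.8 | 7.566e-5 | 4.106e-6 | 37 | 7.9 | 1.818e-9 | 3.994e-12 |
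| 18 | 5.9 | 4.991e-5 | 2.295e-6 | 38 | 8.0 | 9.872e-10 | 1.902e-12 |
| 19 | 6.0 | 3.265e-5 | 1.273e-6 | 39 | 8.15 | 3.875e-10 | 6.157e-13 |
| 20 | 6.1 | 2.118e-5 | 6.997e-7 | 40 | 8.3 | 1.488e-10 | 1.959e-13 |

Let $\mathcal A$ be the event that the five scores sum to at least 44. It is increasing in each score. Replacing the score tails by $p_j$ therefore bounds $P(\mathcal A)$ below, and replacing them by $q_j$ bounds $Q(\mathcal A)$ above.

Put $p(z)=\sum_{j=0}^{40}(p_j-p_{j+1})z^j$, with $p_0=1$ and $p_{41}=0$, and define $q(z)$ likewise. Conditioning on the first four scores gives

$$P(\mathcal A)\ge\sum_{n\ge44}[z^n]p^4+\sum_{j=1}^{40}p_j\,[z^{44-j}]p^4,$$

and the same expression in $q$ is an upper bound for $Q(\mathcal A)$. Squaring each polynomial twice evaluates the two sums:

$$P(\mathcal A)>(1.246+2.646)\cdot10^{-8},\qquad Q(\mathcal A)<(1.271+3.406)\cdot10^{-11}.$$

Since $e^{6.423}<616$,

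$$P(\mathcal A)-e^{6.423}Q(\mathcal A)>(3.892-2.882)\cdot10^{-8}>10^{-8}.$$

This completes the proof of Theorem 1. ∎

## VII. LIMITATIONS

The proof recovers the brackets of [1] and does not show that any endpoint is tight. Lemma 2 holds for every $T\ge3$ and $\sigma>0$, but the constants in Section VI were chosen for the two stated settings. As in [1], the model has fresh permutations, zero-out adjacency and exact Gaussian noise. We make no claim about the data files of [1], its other tabulated values, or its counterexample to the conjecture in [2].

The endpoint 6.423 still rests on a finite calculation, namely Table I and the powers of two polynomials of degree 40. The other three endpoints need only the displayed evaluations of elementary functions and $\bar\Phi$. All arithmetic was carried out without software and has not been machine-verified. Every input needed to repeat it appears above.
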